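# On the smallest closed-form solution-containing ellipsoids in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ellipsoids that contain the optimal solution of a nondegenerate linear program with $m$ equations and $n$ variables are studied. Center and shape may be any piecewise rational functions of the program and a strictly feasible primal–dual pair, with at most $\kappa$ pieces of degree at most $\kappa$ along each line of data. In the Choi–Goldfarb metric, with the duality gap as unit, Litvinchev's ellipsoid has squared radius $1-1/n$ on the central path. For polynomial $\kappa$, no bound on the squared longest semi-axis below $1-1/n-O(n^{-2}\log n)$ can hold for all $m$. For fixed $0<\gamma<1$, large $n$, $\min(m,n-m)\ge n^\gamma$ and $n^C\le\kappa\le\exp(n^{\gamma/2})$, with $C$ a constant, the best worst-case bound is $1-1/(n-m-\Theta(\log\kappa/\log n))$. Dual ellipsoids, and primal–dual ellipsoids in a wide neighborhood of the central path, are treated with the same precision.

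*Keywords:* Linear programming; Interior point methods; Containing ellipsoids; Lower bounds

## 1. Introduction

An interior method can recognize basic and non-basic variables by enclosing the optimal solution in an ellipsoid. The early ellipsoids of this kind were tied to the analytic center or to a particular algorithm [12,15–17]. Choi and Goldfarb [3] gave one that needs only a feasible pair $(\bar x,\bar z)$, and Litvinchev [7] made it smaller. Let the *size* of an ellipsoid be its squared longest semi-axis in the variables $\bar z_ix_i/\bar x^t\bar z$. On the central path the two sizes are $1+1/n$ and $1-1/n$.

We ask how much further the size can be reduced. Without a restriction on the computation the answer is zero for nondegenerate programs, since the solution itself can be found in polynomial time, and by recent work in strongly polynomial time (see [6] and its references). The merit of the ellipsoids in [3,7] is that they are given by short formulas. We therefore bound the number $\kappa$ of pieces, and their degree, along lines in the space of data. The center and the shape are left free.

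For polynomial $\kappa$ we show that, as a bound in terms of $n$ alone, $1-1/n$ is optimal up to $O(n^{-2}\log n)$. Thus the gain of $2/n$ made in [7] is asymptotically all that was available. Reaching $1-2/n$ for all $m$ requires exponential $\kappa$. If the bound may depend on $m$, one projection gives $1-1/(n-m+1)$ at every strictly feasible pair. Our main result is that, when $m$ and $n-m$ are at least $n^\gamma$ and $n^C\le\kappa\le\exp(n^{\gamma/2})$, the optimal worst-case size for large $n$ is
$$1-\frac1{\,n-m-\Theta(\log\kappa/\log n)\,}.$$
The lower bounds use no complexity-theoretic hypothesis.

We know of no earlier lower bound for these ellipsoids with free center and shape. The closest results are conditional. Approximating the solution of a linear program is P-complete [11], and slightly beating the trivial approximation for linear equations is hard under a conjecture on computing rank [2].

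Our method of playing the breakpoints of a parametric problem against algebraic degree is due to Mulmuley [9]. Parametric programs with many breakpoints go back to Murty [10] and Amenta and Ziegler [1], and ours is built from iterated sawtooth maps as in [14]. The upper bound takes cuts from low-dimensional slices, as in Megiddo's search [8].

Section 2 defines the formulas considered. Section 3 constructs the smaller ellipsoids, and Section 4 proves the lower bound. Section 5 treats primal–dual ellipsoids and combines the bounds. Three auxiliary facts are proved in the Appendix.

## 2. Definitions and notation

We work with the programs
$$\min\{c^tx\mid Ax=b,\ x\ge0\},\tag{1}$$
$$\max\{b^ty\mid A^ty+z=c,\ z\ge0\},\tag{2}$$
where $A\in R^{m\times n}$ has rank $m<n$. Put $d=n-m$. Feasible solutions $\bar x>0$ and $(\bar y,\bar z)$ with $\bar z>0$ are given. We call $(A,\bar x,\bar y,\bar z)$ the *data*; they determine $b$ and $c$. The data are *nondegenerate* if (1) and (2) have unique optimal solutions. We write $\bar X,\bar Z$ for the diagonal matrices of $\bar x,\bar z$, $e$ for the vector of ones, $e_j$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm.

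Let $\Delta=\bar x^t\bar z$, $u=\bar Zx/\Delta$, $v=\bar Xz/\Delta$ and $\bar u=\bar X\bar z/\Delta$. Then $e^t\bar u=1$, and (1) becomes
$$\min\{e^tu\mid u\in\bar u+L,\ u\ge0\},\tag{3}$$
where $L=\ker A\bar Z^{-1}$ has dimension $d$. Problem (2) takes the same form in $v$, with the $m$-dimensional subspace $L'=\operatorname{range}\bar XA^t$. Every optimal solution of (3) lies in
$$\Sigma=\{u\ge0\mid e^tu\le1\},$$
which is the localization $W_1$ of [7].

For a positive semidefinite $Q$ put $E(a,Q)=\{a+Q^{1/2}h\mid\|h\|\le1\}$. Its size is the largest eigenvalue of $Q$. The ellipsoid of [3] and the unscaled ellipsoid of [7] are balls about $\bar u$ of sizes
$$1+\|\bar u\|^2\qquad\text{and}\qquad1+\|\bar u\|^2-2\min_i\bar u_i .$$
Both are smallest on the central path, where $\bar u=e/n$.

A *primal rule* assigns a pair $(a,Q)$ to all data with given $m,n$, in such a way that $u^*\in E(a,Q)$ whenever the data are nondegenerate. *Dual* and *primal–dual* rules do the same for $v^*$ and $(u^*,v^*)$.

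A *line of data* is a family $(A,\bar x,\bar y,\bar z)$ that is affine in a real parameter $\tau$. A rule has *complexity at most $\kappa$* if the following holds on every line. The values of $\tau$ with $\operatorname{rank}A=m$ and $\bar x,\bar z>0$ can be split into at most $\kappa$ intervals, single points allowed. On each of them, every entry of $a$ and $Q$ is a quotient of polynomials in $\tau$ of degree at most $\kappa$, with nonvanishing denominator.

Let $R_p(m,n,\kappa)$ be the infimum, over primal rules of complexity at most $\kappa$, of the supremum of the size over nondegenerate data. Define $R_d$ in the same way for dual rules.

The ellipsoids of [3,7] have complexity $n^{O(1)}$, also with the scaling $(\bar X\bar Z)^{-1/2}$ and after intersection with $Ax=b$. More generally, $T$ rounds of operations such as Newton steps, pivots and ratio tests give complexity $n^{O(T^2)}$ (Proposition A1). Enumerating all bases gives size zero with complexity $2^{O(n)}$.

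## 3. Smaller primal solution-containing ellipsoids

If $\bar u\in L$ then $u^*=0$, and our rules return this point. Otherwise $M=L+R\bar u$ has dimension $r=d+1$. Let $\Pi$ be the orthogonal projection onto $M$ and let $p$ be its diagonal. Then $0\le p_j\le1$, $e^tp=r$ and $\sum_i\Pi_{ij}^2=p_j$. For $u\in M\cap\Sigma$ the Cauchy–Schwarz inequality gives
$$u_i^2=\Big(\sum_j\Pi_{ij}u_j\Big)^2\le\sum_j\Pi_{ij}^2u_j.\tag{4}$$

**Proposition 1.** *The ball with center $p/r$ and size $(1-1/r)\max_jp_j$ contains all optimal solutions of* (3).

**Proof.** Summing (4) gives $\|u^*\|^2\le p^tu^*\le\max_jp_j$. Also $\|p\|^2\le r\max_jp_j$. Hence
$$\|u^*-p/r\|^2\le(1-2/r)\|u^*\|^2+\|p\|^2/r^2\le(1-1/r)\max_jp_j.\qquad\square$$

For $m\ge2$ this is smaller than the size in [7] at every pair, and no proximity to the central path is needed. The existence of some ball of size $1-1/r$ follows from Jung's theorem [4]; the proposition supplies an explicit center. Diagonals of such projections were used as basis indicators in [13].

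To go further we add valid inequalities. A *cut on $J\subseteq\{1,\dots,n\}$* is a nonzero vector $g$ supported in $J$ such that $e^tg\ge0$ and $g^tu^*\le0$ for all optimal $u^*$.

**Lemma 1.** *For nonempty $J$, either a cut on $J$ or an optimal solution of* (3) *can be found by solving at most one linear program, of dimension at most $r+1-|J|$.*

**Proof.** If $\Pi_{JJ}$ is singular, there is a nonzero $g\perp M$ supported in $J$. One of $\pm g$ is a cut.

Otherwise the map $u\mapsto u_J$ takes $M$ onto $R^J$. Let $U=\{u\mid u_J\in\operatorname{span}(e_J,\bar u_J)\}$, where $e_J$ is the restriction of $e$. Then $\dim(M\cap U)\le r-|J|+2$. Since $\bar u\in U\setminus L$, we get $\dim(L\cap U)\le r-|J|+1$.

Let $u^J$ solve (3) with $L$ replaced by $L\cap U$. The optimality conditions give
$$e=\nu+f+g,\qquad\nu\ge0,\quad\nu^tu^J=0,\quad f\in L^\perp,\quad g\in U^\perp .$$
In particular $g$ is supported in $J$ and $e^tg=g^tu^J=0$. For any optimal $u^*$,
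$$0\ge e^t(u^*-u^J)=\nu^tu^*+g^tu^*\ge g^tu^*.$$
If $g\ne0$, it is a cut. If $g=0$, equality holds throughout and $u^J$ is optimal. $\square$

Write $g=g_+-g_-$ for the decomposition into positive and negative parts. Let $u\in\Sigma$ satisfy $g^tu\le0$, and put $\alpha=\sum_{g_j>0}u_j$. Then $u_j\le\alpha$ if $g_j>0$, and $u_j\le1-\alpha$ otherwise. Hence
$$\sum_j|g_j|u_j^2\le\alpha\,g_+^tu+(1-\alpha)\,g_-^tu\le g_-^tu.\tag{5}$$

**Proposition 2.** *Let $k$ be an integer with $0\le k\le d/2$, and let $s=d+1-k/8$. Using at most $k$ linear programs of dimension less than $2k$, one finds either an optimal solution of* (3) *or a vector $w$ such that*
$$\|w\|^2\le s,\qquad\|u^*\|^2\le w^tu^*\quad\text{for all optimal }u^*.\tag{6}$$
*This gives a primal rule of size at most $1-1/s$ and complexity $n^{O(k+1)}$. The dual statement holds with $m$ in place of $d$.*

**Proof.** For $k=0$ take $w=p$. Let $k\ge1$ and $J_1=\{j\mid p_j\ge3/4\}$. If $|J_1|\le r-k$, then $\sum_{j\notin J_1}p_j\ge k$. So $\|p\|^2\le r-k/4$, and $w=p$ again suffices.

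Suppose $|J_1|>r-k$. Start from $h=0\in R^n$, and for $l=1,\dots,k$ apply Lemma 1 to $J_l$. If it returns an optimal solution, stop. If it returns a cut $g$, put
$$\theta_l=\min_{j:\,g_j\ne0}\frac{1/2-h_j}{|g_j|},\qquad g^l=\theta_lg,$$
and let $j_l$ be the first index attaining the minimum. Add $|g^l|$ to $h$ componentwise, and put $J_{l+1}=J_l\setminus\{j_l\}$. Since $|J_l|\ge r-2k+2$, the programs solved have dimension at most $2k-1$.

At the end $h$ is supported in $J_1$, satisfies $0\le h\le e/2$, and equals $1/2$ at $j_1,\dots,j_k$. Thus $e^th\ge k/2$. Define
$$w_j=\sum_i(1-h_i)\Pi_{ij}^2+\sum_{l=1}^k(g^l_-)_j .$$
Multiply (4) by $1-h_i$, sum over $i$, and add (5) for $g^1,\dots,g^k$. The result is $\|u^*\|^2\le w^tu^*$. Next,
$$0\le w_j\le p_j-h_jp_j^2+h_j\le p_j+(1-p_j^2)/2\le1 .$$
Since $e^tg^l\ge0$, we have $\sum_le^tg^l_-\le e^th/2$. Therefore
$$\|w\|^2\le e^tw\le r-p^th+\tfrac12e^th\le r-\tfrac14e^th\le s,$$
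which proves (6). As $s\ge2$, (6) implies
$$\|u^*-w/s\|^2\le(1-2/s)\|u^*\|^2+1/s\le1-1/s.\tag{7}$$
The rule returns this ball, or the optimal solution if one was found. Its complexity is estimated in Proposition A2. For the dual statement replace $L$ by $L'$. $\square$

## 4. Lower bound

We construct a line of programs whose solution passes near almost $d$ vertices of $\Sigma$, and does so more often than a rule can follow. Throughout this section $k\ge1$ and $q\ge2$ are integers with
$$m\ge k(q-1)+3,\qquad K:=d+1-2k\ge2.\tag{8}$$
The intervals $I_i=(i/q^k,(i+1)/q^k)$, $0\le i<q^k$, are called *windows*.

**Lemma 2.** *Let $\bar u>0$, $e^t\bar u=1$ and $0<\eta<1$. There are $d$-dimensional subspaces $L(\tau)\subset R^n$ with the following properties.*

(a) *$L(\tau)$ is the kernel of an $m\times n$ matrix and the row space of a $d\times n$ matrix, both affine in $\tau$.*

(b) *For every window $I_i$ and every $j\le K$ there is $\tau_{ij}\in I_i$ at which* (3) *has a unique solution $u^*$, and $\|u^*-e_j\|<\eta$.*

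(c) *At most $2k+1$ of the coordinates $u^*_{K+1},\dots,u^*_n$ of this solution vanish.*

**Proof.** *Step 1: an oscillating program.* Put $\sigma_j=j/(K+1)$. Take variables $\alpha,\beta\in R^k$ and $\pi\in R^K$, and abbreviate $\phi_0=\tau$, $\phi_l=(1+\alpha_l-\beta_l)/2$. For $1\le l\le k$ and integers $0\le h\le q$ impose
$$\alpha_l\ge2hq\phi_{l-1}-h^2\quad(h\text{ odd}),\qquad\beta_l\ge2hq\phi_{l-1}-h^2\quad(h\text{ even}),\tag{9}$$
together with
$$\pi\ge0,\qquad e^t\pi=1,\qquad\sum_j\sigma_j\pi_j=\phi_k.\tag{10}$$

Let $\psi(s)$ be the distance from $s$ to the nearest even integer. Suppose $s=q\phi_{l-1}\in[0,q]$. Since $2hs-h^2=s^2-(s-h)^2$, the least values allowed by (9) are
$$\alpha_l=s^2-(1-\psi(s))^2,\qquad\beta_l=s^2-\psi(s)^2,$$
and they give $\phi_l=\psi(s)$. As $\psi(q\psi(s))=\psi(qs)$, taking the least values successively for $l=1,\dots,k$ gives $\phi_k=\psi(q^k\tau)$ for $\tau\in[0,1]$. Define $\tau_{ij}\in I_i$ by $\psi(q^k\tau_{ij})=\sigma_j$.

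At $\tau_{ij}$ these least values, with $\pi=e_j$, form the unique lexicographic minimizer of
$$\Big(\alpha_1+\beta_1,\ \dots,\ \alpha_k+\beta_k,\ \sum_{j'}\sigma_{j'}^2\pi_{j'}\Big)$$
subject to (9) and (10). For the last entry this follows from the strict convexity of the square. The cone of feasible directions at this point has finitely many nonzero generators, and each of them increases the objective lexicographically. So for small $\omega>0$ the point is also the unique minimizer of the sum of the entries with weights $1,\omega,\dots,\omega^k$. One $\omega$ serves all of the finitely many $\tau_{ij}$.

At this point no $q\phi_{l-1}$ is an integer, since otherwise $\phi_k\in\{0,1\}$. Hence exactly $2k$ of the inequalities (9) are tight.

*Step 2: standard form.* Let $\xi\in R^{n-2}$ consist of three blocks, in this order:

- the $K$ numbers $(1-\eta/2)\pi_j$;
- the $k(q+1)$ slacks of (9), multiplied by $\rho>0$;
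- $m-3-k(q-1)$ coordinates equal to $\rho$.

The map $(\alpha,\beta,\pi)\mapsto\xi$ is affine. Its linear part is injective and does not depend on $\tau$. The two equations in (10) define an affine space of dimension $K+2k-2=d-1$. So the program of Step 1 can be written as
$$\min\{\hat c^t\xi\mid B\xi=f(\tau),\ \xi\ge0\},\tag{11}$$
where $B$ has $m-1$ independent rows, $f$ is affine, and $B,\hat c$ are constant. Put $\theta=1-\eta/4$. Choose $\rho$ so small that the solution $\xi^*$ at every $\tau_{ij}$ satisfies $e^t\xi^*<\theta$.

*Step 3: making $\bar u$ feasible.* We add an artificial variable, as in [5]. Write $u=(\xi,u_{n-1},u_n)$ and $\lambda=u_n/\bar u_n$, and let $\bar\xi$ be the first $n-2$ coordinates of $\bar u$. For $\mu>0$ consider the equations
$$\begin{aligned}B\xi+\lambda\,(f(\tau)-B\bar\xi)&=f(\tau),\\ e^tu&=\theta+\mu\hat c^t\xi+\lambda\,(1-\theta-\mu\hat c^t\bar\xi).\end{aligned}\tag{12}$$
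They hold at $\bar u$. They have rank $m$, because $u_{n-1}$ occurs only in the last one. So they define a space $\bar u+L(\tau)$ with $\dim L(\tau)=d$, and their matrix is affine in $\tau$.

A basis of $L(\tau)$ is obtained as follows. Take $\lambda=0$ with $\xi$ running through a basis of $\ker B$, and then $\lambda=1$ with $\xi=-B^t(BB^t)^{-1}(f(\tau)-B\bar\xi)$. In each case determine $u_{n-1}$ from the homogeneous form of the last equation. This basis is affine in $\tau$, which proves (a).

Fix $\tau=\tau_{ij}$, and let $y$ be a dual optimal solution of (11). Every $u\ge0$ satisfying (12) has
$$\hat c^t\xi\ge y^tB\xi=\hat c^t\xi^*-\lambda\,y^t(f-B\bar\xi),$$
and therefore
$$e^tu\ge\theta+\mu\hat c^t\xi^*+\lambda\big[1-\theta-\mu\hat c^t\bar\xi-\mu y^t(f-B\bar\xi)\big].$$
Choose $\mu$ so small that, at every $\tau_{ij}$, both the bracket and $\theta+\mu\hat c^t\xi^*-e^t\xi^*$ are positive. Then
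$$u^*=(\xi^*,\ \theta+\mu\hat c^t\xi^*-e^t\xi^*,\ 0)$$
is feasible and has value $\theta+\mu\hat c^t\xi^*$. Any feasible point with no larger value has $\lambda=0$, and then $\xi=\xi^*$ by uniqueness in (11). So $u^*$ is the unique solution of (3).

Since $u^*\in\Sigma$ and $u_j^*=1-\eta/2$, we have $\|u^*-e_j\|\le\eta/\sqrt2$, which proves (b). Beyond position $K$, the only zero coordinates are the $2k$ tight slacks and $u^*_n$. This proves (c). $\square$

**Proposition 3.** *Assume* (8) *and $q^k\ge n^4\kappa^2$. Fix a primal rule of complexity at most $\kappa$, vectors $\bar x,\bar z>0$, and $0<\zeta<1$. There are nondegenerate data with this pair $(\bar x,\bar z)$ for which the $K-1$ largest eigenvalues of $Q$ have harmonic mean at least $(1-\zeta)(1-1/K)$. In particular,*
$$R_p(m,n,\kappa)\ge1-\frac1{d+1-2k}.$$
*The same holds for dual rules, with $m$ and $d$ interchanged here and in* (8).

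**Proof.** Apply Lemma 2 with $\eta=\zeta/(K+1)$. By (a) there is a matrix $A(\tau)$, affine in $\tau$, with $\ker A(\tau)\bar Z^{-1}=L(\tau)$. For a dual rule, apply the lemma with $m$ and $d$ interchanged and arrange $\operatorname{range}\bar XA(\tau)^t=L(\tau)$; the rest of the proof is identical. Take $\bar y=0$.

Add a small generic constant matrix to $A(\tau)$. By Proposition A3, the data at all $\tau_{ij}$ become nondegenerate, while (b) and (c) remain true. We follow the rule along this line of data.

Put $Q'=(1+\eta)(Q+\eta I)$, which is positive definite. At $\tau_{ij}$ the ellipsoid $E(a,Q)$ contains a point within $\eta$ of $e_j$. Thus for every $g\in R^n$,
$$\big(g^t(e_j-a)\big)^2\le\big(\sqrt{g^tQg}+\eta\|g\|\big)^2\le g^tQ'g .$$
Hence $e_j\in E(a,Q')$ at $\tau_{ij}$. For any $\tau$, this inclusion is equivalent to
$$D_j(\tau):=\det\begin{pmatrix}Q'&e_j-a\\(e_j-a)^t&1\end{pmatrix}\ge0 .$$

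Consider one of the at most $\kappa$ intervals on which the rule is rational. There are at most $n^2$ distinct entries in $a$ and $Q$. They therefore have a common nonvanishing denominator, with denominator and numerators of degree at most $n^2\kappa$. So on this interval $D_j$ is identically zero or has at most $(n+1)n^2\kappa$ zeros.

Mark the endpoints of all the intervals, and the zeros of those $D_j$, $j\le K$, that are not identically zero. Since $K\le n-2$, the number of marked points is at most
$$2\kappa+K(n+1)n^2\kappa^2<n^4\kappa^2\le q^k .$$
Some window $I_i$ therefore contains no marked point. It lies inside one interval, and every $D_j$ has constant sign on it. As $D_j(\tau_{ij})\ge0$, all the $D_j$ are nonnegative throughout $I_i$. In particular, for the nondegenerate data at $\tau_{i1}$,
$$e_1,\dots,e_K\in E(a,Q').\tag{13}$$

Let $\bar e$ be the mean of $e_1,\dots,e_K$. The matrix $P=\sum_{j\le K}(e_j-\bar e)(e_j-\bar e)^t$ is an orthogonal projection of rank $K-1$, and $\sum_{j\le K}(e_j-a)(e_j-a)^t-P$ is positive semidefinite. Let $\lambda_1'\ge\dots\ge\lambda_n'$ be the eigenvalues of $Q'$. By (13),
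$$K\ge\sum_{j\le K}(e_j-a)^tQ'^{-1}(e_j-a)\ge\operatorname{tr}(Q'^{-1}P)\ge\sum_{l=1}^{K-1}\frac1{\lambda'_l}.$$
So $\lambda_1',\dots,\lambda'_{K-1}$ have harmonic mean at least $1-1/K$, and each is at least $1/K$. The corresponding eigenvalues of $Q$ are
$$\frac{\lambda_l'}{1+\eta}-\eta\ge(1-\eta-K\eta)\lambda_l'=(1-\zeta)\lambda_l'.\qquad\square$$

The proposition bounds more than the longest axis. Of the $d$ directions of the feasible region, it leaves only $2k$ in which a change of shape can gain much.

**Corollary 1.** *Let $k=\lceil\log_2(n^4\kappa^2)\rceil$ and $n\ge3k+4$. Then*
$$R_p(k+3,n,\kappa)\ge1-\frac1{n-3k-2},$$
*even if only pairs on the central path are considered.*

**Proof.** Take $q=2$, $m=k+3$ and $\bar x=\bar z=e$ in Proposition 3. $\square$

For $\kappa=n^{O(1)}$ the right-hand side is $1-1/n-O(n^{-2}\log n)$, while [7] attains $1-1/n$ at such pairs. To guarantee size $1-2/n$ for all $m$ one needs $k\ge(n-4)/6$. This means $\kappa=2^{\Omega(n)}$, and by Proposition A1 it means $\Omega(\sqrt{n/\log n})$ rounds.

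Rationality is not essential for the bound on the size. Assume only that each coordinate of the center is monotone on each of the $\kappa$ intervals, so that roots and logarithms may occur. Clip the center to $[0,1]^n$, which does not increase its distance to $u^*$. Each coordinate then has total variation at most $2\kappa$, so in some window the clipped center moves by at most $2n\kappa/q^k\le2/n^3$. If the size is always at most $R$, a single point is within $\sqrt R+\eta+2/n^3$ of all of $e_1,\dots,e_K$. Letting $\eta\to0$ gives $R\ge1-1/K-4/n^3$.

The same example limits criteria for identifying non-basic variables. Suppose that a criterion never discards a variable that is positive at the optimum, and that its verdict on each variable changes at most $\kappa$ times along any line. If $q^k>n\kappa$, all verdicts are constant on some window. By (b), none of the first $K$ variables is discarded there. By (c), at $\tau_{i1}$ the criterion finds at most $2k+1$ of the $d$ non-basic variables.

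## 5. Primal–dual ellipsoids and the optimal size

The unscaled primal–dual ellipsoid of [7] has size $1+2\|\bar u\|^2-2\min_i\bar u_i\ge1$. On the central path, its section by the feasibility equations and the equation $e^tu+e^tv=1$ has size $1-1/n$. We improve this in the wide neighborhood
$$\min_i\bar x_i\bar z_i\ge49\Delta/n^2,\tag{14}$$
which contains the central path for $n\ge49$. Define $R_{pd}$ like $R_p$, using primal–dual rules and taking the supremum over nondegenerate data satisfying (14).

**Proposition 4.** *Let $n\ge49$, let $k$ be an integer with $0\le k\le\min(m,d)/2$, and put $s=\max(m,d)+1-k/8$. There is a primal–dual rule of complexity $n^{O(k+1)}$ whose size is at most $1-1/s$ whenever* (14) *holds.*

**Proof.** For $u\in\bar u+L$ and $v\in\bar u+L'$, the identity $(x-\bar x)^t(z-\bar z)=0$ reads
$$e^tu+e^tv-\sum_iu_iv_i/\bar u_i=1.\tag{15}$$
In particular $e^tu^*+e^tv^*=1$. So the unit ball about the origin may be returned when (14) fails.

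Assume (14), and let $\mu$ be the larger of the distances from the origin to $\bar u+L$ and to $\bar u+L'$. Applying (15) to the two nearest points gives
$$1\le2\sqrt n\,\mu+n^2\mu^2/49 .$$
If $\mu<7/(3n)$, the right-hand side is less than $2/3+1/9$. Hence $\mu\ge7/(3n)$. Also $s-1\ge15n/32$, so $\mu\ge1/(s-1)$.

Suppose that $\mu$ is the distance to $\bar u+L$; the other case is symmetric. Then $\alpha=e^tu^*$ satisfies
$$1/(s-1)\le\|u^*\|\le\alpha\le1,\qquad\|v^*\|\le1-\alpha .$$
Apply Proposition 2. If it returns $u^*$, use the center $(u^*,0)$; this works since $(1-\alpha)^2\le1-1/s$. If it returns $w$, use the center $(w/s,0)$. Condition (6) holds with the present $s$, so by (7),
$$\|u^*-w/s\|^2+\|v^*\|^2\le(1-2/s)\alpha^2+1/s+(1-\alpha)^2 .$$
The right-hand side is convex in $\alpha$, and it equals $1-1/s$ at both $\alpha=1/(s-1)$ and $\alpha=1$. This proves the bound. Testing (14) and comparing the two squared distances change the complexity by a polynomial factor only. $\square$

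For $m=d$ and $k=0$ the size is $1-2/(n+2)$. We can now determine all three optimal sizes.

**Theorem.** *Fix $0<\gamma<1$. There are positive constants $c_1,c_2,C,n_0$ with the following property. Let $n\ge n_0$, $\min(m,d)\ge n^\gamma$ and $n^C\le\kappa\le\exp(n^{\gamma/2})$, and put $\ell=\log\kappa/\log n$. Then*
$$1-\frac1{N-c_2\ell}\ \le\ R(m,n,\kappa)\ \le\ 1-\frac1{N-c_1\ell},$$
*where $N=d$ for $R=R_p$, $N=m$ for $R=R_d$, and $N=\max(m,d)$ for $R=R_{pd}$. The lower bounds already hold on the central path.*

**Proof.** Choose $C_0\ge1$ so that the rules of Propositions 2 and 4 have complexity at most $n^{C_0k}$ for $k\ge1$. Put $C=16C_0$ and $k=\lfloor\ell/C_0\rfloor\ge16$. Since $\ell\le n^{\gamma/2}/\log n$, we have $k\le\min(m,d)/2$ for large $n$. Moreover $k/8-1\ge k/16\ge\ell/(32C_0)$. This gives the upper bounds with $c_1=1/(32C_0)$.

For the lower bounds take $q=\lfloor n^{\gamma/2}\rfloor$ and $k=\lceil3(2\ell+4)/\gamma\rceil$. For large $n$ we have $q\ge n^{\gamma/3}$, so $q^k\ge n^4\kappa^2$. Also $kq=O(n^\gamma/\log n)$, so (8) holds for both orders of $m$ and $d$. Since $k=O(\ell)$, Proposition 3 with $\bar x=\bar z=e$ gives the bounds for $R_p$ and $R_d$.

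Finally, project a primal–dual ellipsoid onto the $u$-space or the $v$-space. This gives a primal or a dual rule of no larger size or complexity. The pair $\bar x=\bar z=e$ satisfies (14), so the bound for $R_{pd}$ follows. $\square$

Thus, in the stated range, the reciprocal of $1-R$ starts near the relevant dimension and drops by a constant amount for each further power of $n$ in the complexity. These are worst-case statements, and the programs of Lemma 2 are close to degenerate. They do not exclude much smaller ellipsoids for well-conditioned programs. They also give no lower bound on volume, since the remaining $2k$ axes may be very short.

## Appendix

Fix a constant $C\ge2$. A *$T$-round procedure* keeps a list of at most $n^C$ real numbers, initially the data. In each round it replaces the list by the values of at most $n^C$ rational functions of that list, each of degree at most $n^C$. The functions may be chosen in any way from the signs of all numbers seen so far, provided no division by zero occurs. For a suitable $C$, solving a nonsingular linear system of order $O(n)$, sorting $n$ numbers, or making a ratio test takes $O(1)$ rounds.

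**Proposition A1.** *A rule computed by a $T$-round procedure, $T\ge1$, has complexity $n^{O(T^2)}$.*

**Proof.** On a line of data the admissible $\tau$ form at most $m+1$ intervals, and $n^{O(1)}$ further splits make the signs of the data constant. Suppose that on some interval all signs seen so far are constant and the list has degree at most $D$ in $\tau$. Passing to a common denominator shows that the next list has degree at most $n^{2C}D$. Its signs are constant on each of at most $2n^{3C}D+1$ subintervals. So round $l$ has degree $n^{O(l)}$ and multiplies the number of intervals by $n^{O(l)}$. $\square$

**Proposition A2.** *The rule of Proposition 2 can be specified so as to have complexity $n^{O(k+1)}$.*

**Proof.** We first make Lemma 1 single-valued. In the singular case take the first nonzero column of the projection onto $\ker\Pi_{JJ}$, changing its sign if its sum is negative. Otherwise take the first primal and dual feasible basis of the restricted program, in a fixed ordering. A basis is a set of $\dim(L\cap U)$ active inequalities, and it determines $u^J$ and $\nu$. It also determines $g$, because $L^\perp\cap U^\perp=\{0\}$ when $\Pi_{JJ}$ is nonsingular.

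Along a line of data, Cramer's rule shows that a bounded number of projections and linear solves produces rational functions of degree $n^{O(1)}$. The exceptions are $n^{O(1)}$ values of $\tau$ at which a rank drops, and we treat these as single-point intervals. This covers $\Pi$, and it covers $u^J,\nu,g$ for a given $J$ and a given basis.

Split the line into $n^{O(1)}$ intervals on which $J_1$ is constant. On each of them only $n^{O(k)}$ sets $J$ can occur, and each has $n^{O(k)}$ bases. Split again at the exceptional values and at the zeros of all the functions involved that are not identically zero. This gives $n^{O(k+1)}$ intervals. On each, the output of Lemma 1 for every possible $J$ is one rational function with constant signs.

Now fix a possible sequence $j_1,\dots,j_l$. It determines $J_1,\dots,J_{l+1}$. The numbers $\theta_1,\dots,\theta_l$ solve the triangular system $h_{j_1}=\dots=h_{j_l}=1/2$, whose diagonal is nonzero. Hence they have degree $n^{O(1)}$, and so do the ratios compared in the next step and the final vector $w$. There are $n^{O(k)}$ sequences. Splitting at the zeros of the differences of these ratios multiplies the number of intervals by $n^{O(k)}$, and makes the sequence constant on each interval. $\square$

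**Proposition A3.** *Fix $\bar x,\bar z>0$ and $\bar y=0$.*

(a) *The data are nondegenerate for all $A$ outside the zero set of a nonzero polynomial.*

(b) *Suppose* (3) *has a unique solution $u^*$, and subspaces $L_i$ of the same dimension converge to $L$. Then the optimal solutions for $L_i$ converge to $u^*$.*

**Proof.** (a) Let $\mathcal B$ be a set of $m$ columns. Consider $\det A_{\mathcal B}$, the entries of $A_{\mathcal B}^{-1}A\bar x$, and the reduced costs $\bar z_j-\bar z_{\mathcal B}^tA_{\mathcal B}^{-1}A_j$ for $j\notin\mathcal B$. These are rational functions of $A$. All of them are positive when $A_{\mathcal B}=I$ and the other columns vanish, so none is identically zero. If none vanishes for any $\mathcal B$, an optimal basis has positive basic variables and positive reduced costs. Both optimal solutions are then unique.

(b) The solutions lie in the compact set $\Sigma$, and every limit point $u$ is feasible for $L$. For $0<\epsilon<1$ the point $u^\epsilon=(1-\epsilon)u^*+\epsilon\bar u$ is positive. Its projections onto $\bar u+L_i$ converge to it and are eventually feasible. Hence $e^tu\le e^tu^\epsilon$. Letting $\epsilon\to0$ gives $u=u^*$. $\square$
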